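# The Hardness of Properly Learning Quantum States With Few Non-Clifford Gates

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $n$-qubit state prepared with $t$ non-Clifford gates can be learned in time $\mathrm{poly}(n,2^t)$. Grewal, Iyer, Kretschmer, and Liang asked whether, for $t=O(\log n)$, a polynomial-time learner can also output a circuit with $O(\log n)$ non-Clifford gates. We show that it cannot, assuming that either sparse LPN or Goldreich's generator on $N$ variables is secure against quantum circuits of size $2^{N^\alpha}$ for some $\alpha>1/2$. Even $2^{(\log n)^c}$ non-Clifford gates are out of reach, for some $c>0$.

If the assumption holds for every $\alpha<1$, then proper learning takes time $2^{t^{2-o(1)}}$. We give a nearly matching algorithm, so efficient proper learning ends at $t=(\log n)^{1/2+o(1)}$. The same lower bound holds for improper learning from polynomially many copies. It also holds for computing the $T$-count of a unitary from its matrix, which conditionally answers a 2013 question of Gosset, Kliuchnikov, Mosca, and Russo. Our main tool is a pseudorandom function that uses $t$ AND gates and withstands attacks of time nearly $2^{t^2}$.

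## 1 Introduction

*Proper learning* is the task of describing an unknown object by a member of the class that it was promised to come from. For quantum states, properness has a practical meaning. Non-Clifford gates are the expensive operations in most fault-tolerant architectures, and someone who learns a cheap state would like to be able to prepare it cheaply.

Call a state *$t$-doped* if it can be prepared with Clifford gates and at most $t$ single-qubit non-Clifford gates. Grewal, Iyer, Kretschmer, and Liang [GIKL25] showed how to learn such states in time $\mathrm{poly}(n,2^t,1/\varepsilon)$, which is comparable to the cost of simulating them. Their learner is improper: the circuit it yields may need $2^{\Theta(t)}$ non-Clifford gates. Their first open problem [GIKL25, Question 10.1] asks whether an efficient learner can turn copies of an $O(\log n)$-doped state into an $O(\log n)$-doped circuit.

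The usual route to hardness is closed here. Pseudorandom states [JLS18] make tomography itself hard, whereas in this regime tomography is easy. Indeed, the learner has enough time to try every assignment to $t$ bits.

In this work, we answer the question in the negative. Our assumption, $\mathsf{PC}(\alpha)$, says that some planted constraint satisfaction problem with $N$ variables and $N^{1+\delta}$ constraints is hard for quantum circuits of size $2^{N^\alpha}$ (Assumption 2.3). It follows from the corresponding hardness of either sparse learning parity with noise (LPN) [Ale03] or Goldreich's generator [Gol00]. The known attacks are consistent with every $\alpha<1$.

**Theorem 1.1** (Informal version of Corollary 6.2). *Assume $\mathsf{PC}(\alpha)$ for some $\alpha>1/2$. Then there is $c>0$ such that no polynomial-time quantum algorithm, given copies of an $n$-qubit state prepared with Clifford gates and $\log n$ $T$ gates, achieves constant fidelity using a circuit with at most $2^{(\log n)^c}$ non-Clifford gates.*

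The bound $2^{(\log n)^c}$ exceeds every power of $\log n$. The theorem holds even if the learner is told the amplitudes of the state, and even if its circuit may use ancillas, arbitrary rotations, and adaptive measurements.

### 1.1 Our Contributions

We also determine where the boundary of efficient proper learning lies.

**Theorem 1.2** (Informal version of Theorems 6.1 and 7.3). *At constant accuracy, $t$-doped states can be properly learned in time $\mathrm{poly}(n)\,2^{O(t^2)}$ from $\mathrm{poly}(n,t)$ copies. If $\mathsf{PC}(\alpha)$ holds for all $\alpha<1$, then for every $\gamma>0$, time $\mathrm{poly}(n)\,2^{t^{2-\gamma}}$ suffices neither to*

1. *learn a circuit with $\mathrm{poly}(t)$ non-Clifford gates from any number of copies, nor to*
2. *learn an arbitrary circuit from $\mathrm{poly}(n,t)$ copies.*

Thus tomography is efficient up to $\log n$ non-Clifford gates, but proper learning is efficient only up to about $\sqrt{\log n}$. In Appendix A, we sharpen the time bound to $2^{\Theta(t^2)}$ under an exponential hardness assumption.

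The second item shows that the algorithms of [GIKL25] cannot be made copy-efficient for general $t$ while keeping their running time. (Their informal Theorem 1.1 mentions $\mathrm{poly}(n,1/\varepsilon)$ copies. Their formal bounds give this when $t=O(\log n)$.)

Our technique applies to compilation as well. Gosset, Kliuchnikov, Mosca, and Russo [GKMR13] defined COUNT-T: given the matrix of an $n$-qubit Clifford+$T$ unitary and an integer $t$, decide whether $t$ $T$ gates suffice. They solved it in time $2^{O(nt)}$ and asked whether time $\mathrm{poly}(2^n,t)$ is possible.

**Theorem 1.3** (Informal version of Theorem 6.3). *If $\mathsf{PC}(\alpha)$ holds for some $\alpha>1/2$, then COUNT-T has no $\mathrm{poly}(2^n,t)$-time algorithm. If it holds for all $\alpha<1$, then the case $t=n$ requires time $2^{n^{2-o(1)}}$.*

All of our hardness results are conditional, and some assumption is needed: if $\mathsf P=\mathsf{NP}$, the search in Algorithm 2 can be done in time $\mathrm{poly}(n,2^t,1/\varepsilon)$.

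### 1.2 Main Ideas

**Hiding $t^2$ bits behind $t$ gates.** Our hard states are phase states, proportional to $\sum_x(-1)^{f(x)}|x\rangle$. Their $T$-count is at most a constant times the number of AND gates needed for $f$, with XOR gates free. A learner that outputs cheap circuits distinguishes such an $f$ from a random function. We therefore need a pseudorandom function with $t$ AND gates and security $2^{\omega(t)}$. In particular, it must have far fewer AND gates than key bits.

This is possible because the key can be stored in the XOR gates. Reading one entry of a hard-wired $N$-bit table costs only $O(\sqrt N)$ AND gates. Each constraint of a planted problem reads only a constant number of bits of the $N$-bit secret. So evaluating one constraint costs about $\sqrt N$, while breaking the problem costs $2^{N^\alpha}$. This is the source of the threshold $\alpha>1/2$.

**Describing the constraints.** A random instance is not itself compressible, since listing the variables in each constraint takes more space than listing the labels. We reuse one list for many independent secrets, and we store the sparse noise in compressed form. The outcome is a circuit that makes a constant number of queries to a random function and computes a pseudorandom function whose inputs are longer by a constant factor.

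**Recursion.** We feed this circuit its own output. Each round multiplies both the input length and the number of table lookups by constants. Later rounds use the assumption at larger values of $N$, so they are only more secure. After $\Theta(\log t)$ rounds the input length is $t^{\Omega(1)}$, and the number of lookups is still an arbitrarily small power of $t$. A random phase state on that many qubits needs $2^{t^{\Omega(1)}}$ non-Clifford gates.

### 1.3 Related Work

Improper learners for $t$-doped states appear in [GIKL25, LOH24, HG24], and recently in [BEG+26]. Proper learners are known for structured or random circuits. Haug [Hau26] treats Clifford-scrambled product states, including random $T$-doped states with $t$ somewhat below $n$. Aguilar, Jerbi, Eisert, and Bittel [AJEB26] treat unitaries whose rotation axes are independent Pauli operators. Our results show that these algorithms cannot extend to all circuits, even when $t=\log n$.

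The use of pseudorandom functions to rule out circuit minimization goes back to [RR97, KC00]. It was applied to AND-count by Find [Fin14] and to quantum circuit size by Chia, Chou, Zhang, and Zhang [CCZZ21]. Those arguments, like the one for pseudomagic states [GLG+24], do not reach algorithms that may run for time exponential in the gate count. Van de Wetering and Amy [vdWA23] proved that $T$-count is NP-hard when the input is a circuit, which says nothing about time polynomial in the matrix size. Leone, Eisert, and Oliviero [LEO26] proved worst-case superexponential hardness for a different problem, membership of a mixed state in the stabilizer polytope.

Several ingredients of our proof are borrowed. Square-root table lookup is classical [BPP00], and was brought to $T$-count by Low, Kliuchnikov, and Schaeffer [LKS24]. Lemma 4.1 adapts the counting arguments of [LKS24, GKW24]. Applebaum and Raykov [AR16] built pseudorandom functions from Goldreich's construction. Sharing public randomness among many secrets is the idea behind synthesizers [NR99]. Local compression of sparse noise appears in [RVV24, ABCM25], and recursive constructions from LPN appear in [DJK25]. What is new, to our knowledge, is a function whose AND-count is close to the square root of its security exponent, on a subexponentially large domain, together with the lower bounds that follow.

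## 2 Preliminaries

Logarithms are base 2, and $[n]=\{1,\dots,n\}$. We write $d_{\mathrm{tr}}$ for trace distance. The fidelity of $\rho$ with $|\psi\rangle$ is $\langle\psi|\rho|\psi\rangle$. For $f:\{0,1\}^\ell\to\{0,1\}$, let
$$|\psi_f\rangle=2^{-\ell/2}\sum_x(-1)^{f(x)}|x\rangle .$$

**Fact 2.1.** *For a fixed unit vector $|\phi\rangle$ and uniformly random $f$,*
$$\Pr\big[|\langle\phi|\psi_f\rangle|^2\ge\eta\big]\le4e^{-\eta2^\ell/4}.$$

*Proof.* The real and imaginary parts of $\langle\phi|\psi_f\rangle$ are sums of independent signs whose squared coefficients add up to at most $2^{-\ell}$. Apply Hoeffding's inequality to each at threshold $\sqrt{\eta/2}$. ∎

### 2.1 Circuits and Learners

A state has *$T$-count at most $t$* if it is prepared exactly from $|0^n\rangle$ by Clifford gates and at most $t$ gates $T=\mathrm{diag}(1,e^{i\pi/4})$. We allow learners to output much more general circuits.

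**Definition 2.2** (Hypothesis). A *hypothesis* starts with any number of qubits in state $|0\rangle$. It applies Clifford gates, single-qubit non-Clifford gates, and computational basis measurements, each chosen as a function of the earlier outcomes. It outputs a fixed register and discards the rest. Its output state is the average over outcomes. It is an *$s$-hypothesis* if every run uses at most $s$ non-Clifford gates.

A learner running in time $\tau$ outputs a hypothesis as an explicit circuit with classical control. Both the learner and its hypothesis can then be executed by quantum circuits of size $\mathrm{poly}(\tau)$.

We use two standard facts. There are $2^{O(q^2)}$ stabilizer states on $q$ qubits [AG04], and a Toffoli gate can be implemented without ancillas using Clifford gates and seven $T$ gates.

### 2.2 Planted Constraint Satisfaction

For random strings $X,Y$, write $X\approx_{S,\varepsilon}Y$ if no quantum circuit with at most $S$ one- and two-qubit gates distinguishes them with advantage greater than $\varepsilon$. We identify a function with its full table of values.

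Fix a predicate $P:\{0,1\}^k\to\{0,1\}$. A *scope* is an ordered tuple of $k$ distinct elements of $[N]$. A *planted instance* with $m$ constraints and noise rate $p$ consists of independent uniform scopes $\Gamma=(\Gamma_1,\dots,\Gamma_m)$ and labels
$$y_j=P(z[\Gamma_j])\oplus e_j .$$
Here the secret $z\in\{0,1\}^N$ is uniform, and the $e_j$ are independent Bernoulli$(p)$ bits.

**Assumption 2.3** ($\mathsf{PC}(\alpha)$). *There are $k\ge3$, a predicate $P$, and $\delta>0$ such that the following holds for all large $N$. If $(\Gamma,y)$ is a planted instance with $\lfloor N^{1+\delta}\rfloor$ constraints and noise rate $N^{-\delta}$, and $u$ is an independent uniform string, then*
$$(\Gamma,y)\approx_{2^{N^\alpha},\,N^{-\delta}}(\Gamma,u).$$

When $P$ is parity, this is sparse LPN. Goldreich's generator on a random hypergraph is the noiseless problem with a nonlinear $P$. Its security implies the assumption, because a distinguisher can add the noise itself. The advantage is only required to be inverse polynomial, which allows for the small chance that $\Gamma$ expands poorly.

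For suitable predicates, the attacks we know of take time $\exp(N^{1-O(\delta)})$ [RRS17, CDM+18], and there are sum-of-squares lower bounds of the same form [KMOW17]. The quantum algorithm of [SOKB24] gives a nearly quartic speedup, which does not affect $\alpha$. Since $\delta$ may be taken arbitrarily small, this evidence supports $\mathsf{PC}(\alpha)$ for every $\alpha<1$.

## 3 Circuit Subroutines

The *AND-count* of a function, also called its multiplicative complexity, is the least number of AND gates in a circuit for it over fan-in-two AND, XOR, and constants. We first recall the cost of a table lookup.

**Lemma 3.1** (cf. [BPP00]). *Every $g:\{0,1\}^\ell\to\{0,1\}$ has AND-count at most $3\cdot2^{\lceil\ell/2\rceil}$.*

*Proof.* Split the input into halves $x,x'$. Compute all monomials in $x$ and all monomials in $x'$, using at most one AND gate for each. Write $g=\sum_M M(x)g_M(x')$ over $\mathbb F_2$, where $M$ ranges over the monomials in $x$. Each $g_M$ is a sum of available monomials, so each term costs one more AND gate. ∎

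Next, we convert AND gates into $T$ gates.

**Lemma 3.2.** *Suppose $f:\{0,1\}^\ell\to\{0,1\}$ has AND-count at most $\mu$. There is a Clifford+$T$ circuit $V$ with at most $14\mu$ $T$ gates such that*
$$V|x,0^{\mu+2},b\rangle=|x,0^{\mu+2},b\oplus f(x)\rangle .$$
*Hence $|\psi_f\rangle|0^{n-\ell}\rangle$ has $T$-count at most $14\mu$ whenever $n\ge\ell+\mu+3$.*

*Proof.* Each AND gate multiplies two affine functions of $x$ and the earlier AND gates. Compute these into two scratch qubits with CNOT and $X$ gates, apply a Toffoli gate onto a fresh qubit, and clear the scratch qubits. At the end, $f(x)$ is an affine function of the stored bits. Add it to $b$ and undo the preceding steps. This uses $2\mu$ Toffoli gates. To prepare the state, apply $V$ to $|+\rangle^{\otimes\ell}|0^{\mu+2}\rangle|-\rangle$ and return the last qubit to $|0\rangle$. ∎

For COUNT-T, we need a unitary whose *entire* matrix is determined by the table of $f$. The circuit $V$ will not do, because its action on nonzero work registers could reveal the key. A commutator removes this information.

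**Lemma 3.3.** *Let $\mu\ge1$ and $n\ge2(\ell+\mu+3)$. For any $f:\{0,1\}^\ell\to\{0,1\}$, define the $n$-qubit unitary*
$$U_f=\Big(I-2\sum_{x:f(x)=1}|x,0^{\mu+2}\rangle\langle x,0^{\mu+2}|\Big)\otimes I .$$
*Then $U_f$ has an exact ancilla-free Clifford+$T$ circuit. If $f$ has AND-count at most $\mu$, then $O(\mu)$ $T$ gates suffice.*

*Proof.* A NOT gate with $q\le n/2$ controls can be implemented on $n$ qubits with $O(q)$ Toffoli gates, whatever the state of the other qubits [BBC+95, Lemma 7.2]. So the same holds, with additional Clifford gates, for flipping the sign of one basis state of $q$ qubits. The unitary $U_f$ is a product of such sign flips, which proves the first claim.

For the second claim, take $V$ from Lemma 3.2. Let $R$ flip the sign when the work register is $0^{\mu+2}$ and $b=1$. It costs $O(\mu)$ $T$ gates. The unitary $V$ preserves the subspace on which the work register is zero, and hence also its orthogonal complement. On that subspace, $V^\dagger RVR$ multiplies $|x,0,b\rangle$ by $(-1)^b(-1)^{b\oplus f(x)}=(-1)^{f(x)}$. On the complement, $R$ is the identity, and therefore so is $V^\dagger RVR$. Thus $U_f=V^\dagger RVR$. ∎

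## 4 On the Cost of Random Phase States

We show that a learner must fail on a uniformly random phase state if it has either few non-Clifford gates or few copies. Neither lemma restricts the running time.

**Lemma 4.1.** *Let $\ell,s\ge1$ be integers and let $\eta\in(0,1)$. Except with probability*
$$2^{O((\ell+s)^2+s\log(1/\eta))}\,e^{-\eta2^\ell/4}$$
*over uniform $f$, every $s$-hypothesis with $\ell$ output qubits has fidelity at most $2\eta$ with $|\psi_f\rangle$.*

*Proof.* Let $\mathcal G$ be an $\eta/s$-net of $U(2)$ in operator norm, of size $O((s/\eta)^4)$. Take any $s$-hypothesis. Mark its non-Clifford gates, and append marked identity gates so that every run has exactly $s$ marked gates.

Rounding the $j$th marked gate of every run to $\mathcal G$ changes the output by at most $\eta/s$ in trace distance, as one sees by conditioning on the outcomes before that gate. So rounding all marked gates changes the fidelity by at most $\eta$. We may also measure the discarded qubits at the end. The rounded output is then a mixture of pure states, one for each run.

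We count the states that can occur. Fix a run, with marked gates $u_1,\dots,u_s\in\mathcal G$. In place of $u_j$, set its input qubit aside, create a Bell pair, set one half aside, and continue the run with the other half. Applying
$$\langle v_j|=\sum_{a,b\in\{0,1\}}\langle b|u_j|a\rangle\,\langle a|\langle b|$$
to the two qubits set aside reproduces $u_j$ up to a scalar. These qubits are not touched again, so all the $\langle v_j|$ can be applied last.

Everything before that point is a Clifford gate or a computational basis projection. The output of the run is therefore proportional to $(I\otimes\langle v_1|\otimes\cdots\otimes\langle v_s|)|\sigma\rangle$ for a stabilizer state $|\sigma\rangle$ on $\ell+2s$ qubits. Hence it belongs to a set of at most $2^{O((\ell+s)^2)}|\mathcal G|^s$ states that does not depend on the hypothesis.

By Fact 2.1 and a union bound, except with the stated probability, every state in this set has fidelity at most $\eta$ with $|\psi_f\rangle$. Then so does every mixture of them. ∎

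**Lemma 4.2.** *Suppose an algorithm receives $M$ copies of $|\psi_f\rangle$, for uniform $f$, and outputs a classical description of an $\ell$-qubit state $\rho$. Then*
$$\Pr\big[\langle\psi_f|\rho|\psi_f\rangle\ge\eta\big]\le2^{(M+1)\ell+2}e^{-\eta2^\ell/4}.$$

*Proof.* First give the algorithm the maximally mixed state, so that $\rho$ is independent of $f$. Fidelity $\eta$ requires one of the $2^\ell$ vectors in an eigenbasis of $\rho$ to have fidelity at least $\eta$. By Fact 2.1, this has probability at most $2^{\ell+2}e^{-\eta2^\ell/4}$. Since $|\psi_f\rangle\langle\psi_f|^{\otimes M}\preceq I$, restoring the true input multiplies the probability of any output by at most $2^{M\ell}$. ∎

## 5 Pseudorandom Functions With Few AND Gates

In this section, we assume $\mathsf{PC}(\alpha)$ with parameters $k,P,\delta$. We fix an integer $r\ge3/\delta$, and implicit constants may depend on $k$ and $r$.

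### 5.1 Sampling Scopes and Noise

Let $h$ be large. Put $N=2^{rh}$ and $p=2^{-3h}$, and identify $[N]$ with $\{0,1\}^{rh}$. Let $\Omega=\{0,1\}^h\times[2^h]$.

**Lemma 5.1.** *There are Boolean circuits $\mathsf{Scope}$ and $\mathsf{Noise}$, each with $O(h)$ inputs and gates, whose outputs on uniform inputs are within total variation distance $O(2^{-(r+2)h})$ of, respectively:*

1. *a uniform scope;*
2. *a subset of $\Omega$ containing each element independently with probability $p$.*

*The circuit $\mathsf{Noise}$ presents its set as a list of at most $r+1$ elements.*

*Proof.* To sample a constant-length tuple of distinct elements of $[N]$ or $\Omega$, draw $r+2$ independent uniform tuples. Return the first one without a repetition, or the last one if all have repetitions. Each tuple has a repetition with probability $O(2^{-h})$, so the error is $O(2^{-(r+2)h})$. This gives $\mathsf{Scope}$.

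The size of the set in item 2 is binomial, and it exceeds $r+1$ with probability at most $(|\Omega|p)^{r+2}=2^{-(r+2)h}$. Sample this size $j$, capped at $r+1$, by comparing a uniform $(r+2)h$-bit integer with $r+1$ hard-wired thresholds. The rounding error is $O(2^{-(r+2)h})$. Then sample $r+1$ distinct elements of $\Omega$ and keep the first $j$.

Both circuits perform a constant number of comparisons and selections on $O(h)$-bit strings. ∎

### 5.2 Extending the Domain

The next procedure lengthens inputs from $(r+1)h+2$ bits to $(r+2)h$ bits. One should read $(a,b)$ as the name of a constraint and $(d,i)$ as the name of a secret. The samplers ignore any surplus input bits.

> **Algorithm 1: The domain extender $E_h^F$**
>
> **Input:** $a\in\{0,1\}^{rh}$, $b,d\in\{0,1\}^h$, and oracle access to $F:\{0,1\}^{(r+1)h+2}\to\{0,1\}^w$
>
> **Output:** A string in $\{0,1\}^w$
>
> 1. Set $(v_1,\dots,v_k)\gets\mathsf{Scope}(F(00,a,b))$.
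> 2. Set $\Lambda\gets\mathsf{Noise}(F(10,a,d))$.
> 3. For $j\in[k]$, set $x^{(j)}\gets F(01,v_j,d)$.
> 4. Return the string whose $i$th bit is $P(x^{(1)}_i,\dots,x^{(k)}_i)\oplus\mathbf 1[(b,i)\in\Lambda]$.

**Lemma 5.2.** *There is a constant $B$ such that the following holds for all large $h$ and all $w$ with $Bh\le w\le2^h$. Algorithm 1 is a circuit with $k+2$ oracle gates and at most $Bw^2$ other gates. If $F$ and $G:\{0,1\}^{(r+2)h}\to\{0,1\}^w$ are uniformly random, then*
$$E_h^F\approx_{S_h,\;B2^{-h}}G,\qquad\text{where }S_h=\tfrac12\,2^{N^\alpha}.$$

*Proof.* The bound $w\ge Bh$ gives the samplers enough input bits. Each output bit costs $O(h)$ gates, so there are $O(wh)=O(w^2)$ non-oracle gates.

The restrictions of $F$ to the prefixes $00$, $10$, and $01$ are independent. The whole table of $E_h^F$ involves $2^{(r+1)h}$ independent outputs of each sampler. Replacing all of them with their ideal distributions costs $O(2^{-h})$ in total variation distance, by Lemma 5.1.

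After this replacement, the scopes $\Gamma=(\Gamma_{a,b})$ are independent and uniform. The noise bits, indexed by $(a,b,d,i)$, are independent Bernoulli$(p)$ bits. For each $(d,i)\in\{0,1\}^h\times[w]$, define
$$z_{d,i}=\big(F(01,v,d)_i\big)_{v\in[N]},\qquad y_{d,i}=\big(E_h^F(a,b,d)_i\big)_{a,b}.$$
Then $(\Gamma,y_{d,i})$ is a planted instance with secret $z_{d,i}$, noise rate $p$, and $2^{(r+1)h}$ constraints. Conditioned on $\Gamma$, the strings $y_{d,i}$ are independent. There are at most $2^{2h}$ of them, and together they form the table of $E_h^F$.

Replace these strings by uniform ones, one at a time. A distinguisher for two consecutive hybrids gives a distinguisher for Assumption 2.3, as follows.

- Given a challenge, keep $2^{(r+1)h}\le N^{1+\delta}$ of its constraints.
- Flip the labels independently so as to raise the noise rate from $N^{-\delta}$ to $p$. This is possible because $N^{-\delta}\le2^{-3h}<1/2$, and it leaves uniform labels uniform.
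- Put the resulting labels in the position where the hybrids differ. Sample the other strings using the challenge's scopes and fresh randomness.

The reduction adds $2^{O(h)}\le S_h$ gates. So a circuit of size $S_h$ has advantage at most $N^{-\delta}\le2^{-3h}$ at each step, and at most $2^{-h}$ over all steps. ∎

### 5.3 Putting It All Together

**Theorem 5.3.** *Assume $\mathsf{PC}(\alpha)$, and let $1<\beta<2\alpha$. There are $c\in(0,1)$ and $\mu(t)=o(t)$ such that, for all large $t$ and $\ell=4\lceil t^c\rceil$, some distribution $\mathcal F_t$ over functions $\{0,1\}^\ell\to\{0,1\}$ satisfies the following conditions:*

1. *Every function in its support has AND-count at most $\mu(t)$.*
2. *Quantum circuits of size $2^{t^\beta}$, given the full table, distinguish $f\sim\mathcal F_t$ from a uniform function with advantage $o(t^{-c})$.*

*Proof.* Since $\beta<2\alpha$, we can choose $r\ge3/\delta$ with
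$$\beta(r+6)/2<\alpha r.\tag{1}$$
Let $w=2^{h_0}$ be the largest power of two with $w^{(r+6)/2}\le t$, so that $t=\Theta(w^{(r+6)/2})$. Define
$$D=\Big\lfloor\frac{h_0}{\log(k+2)}\Big\rfloor,\qquad h_{j+1}=\Big\lfloor\frac{(r+2)h_j-2}{r+1}\Big\rfloor,\qquad\ell_j=(r+1)h_j+2 .$$
For large $t$, we have $\lambda h_j\le h_{j+1}\le2h_j$, where $\lambda=1+1/(2r+2)$. Because $k\ge3$, we have $2^D\le\sqrt w$, and so $h_j\le\sqrt w\log w$ for $j\le D$. In particular, $Bh_j\le w\le2^{h_j}$, and Lemma 5.2 applies at every level.

Let $F_0:\{0,1\}^{\ell_0}\to\{0,1\}^w$ be uniformly random. This table is the key. For $j<D$, let $F_{j+1}$ be $E_{h_j}^{F_j}$, restricted to $\ell_{j+1}$-bit inputs by padding with zeros. This makes sense because $\ell_{j+1}\le(r+2)h_j$.

We have $\ell_D\ge\lambda^D=t^{\Omega(1)}$. Choose $c>0$ small enough that $\ell\le\ell_D$ and $t^c=o(w)$. Let $f$ be the first output bit of $F_D$, restricted to $\ell$-bit inputs, and let $\mathcal F_t$ be its distribution.

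We first verify Condition 1. Let $A_j$ be the largest AND-count of $F_j$ over all keys. By Lemma 3.1, $A_0=O(w2^{\ell_0/2})=O(w^{(r+3)/2})$. By Lemma 5.2, $A_{j+1}\le(k+2)A_j+Bw^2$. Since $(k+2)^D\le w$,
$$A_D\le(k+2)^D(A_0+Bw^2)=O(w^{(r+5)/2})=o(t).$$

We turn to Condition 2. Let $H_j$ be the distribution of $f$ when $F_j$ is replaced by a uniformly random function and the later levels are computed from it. Then $H_0=\mathcal F_t$, and $H_D$ is uniform.

The table of $f$ can be computed from that of $F_{j+1}$ by a circuit of size $2^{O(\ell_D)}\mathrm{poly}(w)\le2^w$. So a distinguisher of size $2^{t^\beta}$ between $H_j$ and $H_{j+1}$ gives one of size $2^{t^\beta}+2^w$ for Lemma 5.2 at $h=h_j$. By (1), both $t^\beta$ and $w$ are $o(w^{\alpha r})$, while $S_{h_j}\ge\frac122^{w^{\alpha r}}$. The lemma therefore bounds the advantage by $B2^{-h_j}$. The $h_j$ are strictly increasing, so the total advantage is at most $2B/w=o(t^{-c})$. ∎

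The advantage in Theorem 5.3 is inverse polynomial in $t$ rather than negligible. That is enough for our applications.

## 6 Hardness of Learning and Compiling

### 6.1 Learning States

We now state our main theorem.

**Theorem 6.1.** *Assume $\mathsf{PC}(\alpha)$, and let $1<\beta<2\alpha$. There is $c>0$ such that, for all large $t$ and all $n$ with $t\le n\le2^{t^\beta}$, there is a distribution over $n$-qubit states of $T$-count at most $t$ with the following properties. Let $\mathcal A$ be a learner running in time $2^{t^\beta}$.*

1. *If $\mathcal A$ outputs a $2^{t^c}$-hypothesis, then its expected fidelity is at most $t^{-c}$. This holds even if $\mathcal A$ is also given the list of nonzero amplitudes of the state.*
2. *If the only input to $\mathcal A$ is at most $2^{t^c}$ copies of the state, then its expected fidelity is at most $t^{-c}$, however many non-Clifford gates its hypothesis uses.*

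*Proof.* Choose $\beta'\in(\beta,2\alpha)$, and apply Theorem 5.3 with $\beta'$ to obtain $c,\ell,\mu$, and $\mathcal F_t$. The hard states are $|\psi_f\rangle|0^{n-\ell}\rangle$ for $f\sim\mathcal F_t$. Since $\ell,\mu=o(t)$, they have $T$-count at most $t$ by Lemma 3.2.

Given the table of a function $f$, our distinguisher proceeds as follows. It prepares the learner's input, runs $\mathcal A$, and runs the resulting hypothesis. It then keeps the first $\ell$ output qubits and measures the projector onto $|\psi_f\rangle$, accepting if the projection succeeds.

The distinguisher enforces the resource bounds on every $f$. It clocks both computations and replaces a malformed hypothesis by the empty circuit. In case 1, it skips all non-Clifford gates beyond the first $2^{t^c}$. In case 2, it supplies at most $2^{t^c}$ copies. Preparing or projecting onto $|\psi_f\rangle$ takes $2^{O(\ell)}$ gates given the table. The total size is therefore $2^{O(t^\beta)}\le2^{t^{\beta'}}$.

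If $f\sim\mathcal F_t$, the acceptance probability is at least the learner's expected fidelity, because discarding qubits does not decrease fidelity.

Suppose instead that $f$ is uniform. Put $\eta=2^{-\ell/4}$ and $s=M=2^{\ell/4}\ge2^{t^c}$. Apply Lemma 4.1 in case 1 and Lemma 4.2 in case 2. Either way, the fidelity is at most $2\eta$, except with probability
$$2^{O(2^{\ell/2})}\exp(-2^{3\ell/4}/4)\le\eta .$$
So the distinguisher accepts with probability at most $3\eta$.

By Theorem 5.3, the learner's expected fidelity is at most $3\eta+o(t^{-c})\le t^{-c}$. ∎

**Corollary 6.2.** *Say that a learner succeeds if it achieves constant fidelity with constant probability.*

1. *If $\mathsf{PC}(\alpha)$ holds for some $\alpha>1/2$, then for some $c>0$, no $\mathrm{poly}(n)$-time learner succeeds on all states of $T$-count at most $t=\lceil\log n\rceil$ using $2^{t^c}$-hypotheses.*
2. *If $\mathsf{PC}(\alpha)$ holds for all $\alpha<1$, then the same is true for $t=\lceil(\log n)^{1/2+\gamma}\rceil$, for every $\gamma>0$.*

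*Proof.* In the first case, take any $\beta\in(1,2\alpha)$. In the second, take $\beta\in(1,2)$ with $\beta(1/2+\gamma)>1$. In both cases, $2^{t^\beta}$ grows faster than every polynomial in $n$, so Theorem 6.1 applies. ∎

The lower bounds of Theorem 1.2 follow from Theorem 6.1 with $n=t$.

The proof also rules out *testing* $T$-count in time $2^{t^\beta}$, since a uniform phase state is, with high probability, far from all $2^{t^c}$-doped states. By contrast, stabilizer dimension can be tested in polynomial time at every value [GIKL25, Theorem 5.1].

### 6.2 Computing the T-Count of a Unitary

**Theorem 6.3.** *Assume $\mathsf{PC}(\alpha)$, and let $1<\beta<2\alpha$. There is $c>0$ such that no bounded-error quantum algorithm running in time $2^{n^\beta}$ solves the following problem. Given the matrix of a diagonal $n$-qubit Clifford+$T$ unitary with diagonal entries $\pm1$, distinguish between these cases:*

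1. *It has an exact ancilla-free circuit with at most $n$ $T$ gates.*
2. *Every circuit for it, even with ancillas, has more than $2^{n^c}$ non-Clifford gates.*

*Proof.* Apply Theorem 5.3 with $t=n$ and some $\beta'\in(\beta,2\alpha)$. Given the table of $f$, write down the matrix $U_f$ of Lemma 3.3, with $\mu=\mu(n)$. This takes $2^{O(n)}$ gates.

If $f\sim\mathcal F_n$, then $U_f$ has $T$-count $O(\mu)=o(n)$, so case 1 holds. On the other hand, a circuit for $U_f$, preceded by Hadamard gates on the first $\ell$ qubits, prepares $|\psi_f\rangle|0^{n-\ell}\rangle$. So for uniform $f$, Lemma 4.1 with $s=1/\eta=2^{\ell/4}$ shows that case 2 holds with probability $1-o(1)$.

An algorithm for the problem would thus give a distinguisher of size $2^{O(n^\beta)}\le2^{n^{\beta'}}$ with constant advantage, contradicting Theorem 5.3. ∎

In particular, under the assumption, the heuristic of Mosca and Mukhopadhyay [MM21] cannot find optimal circuits in time $\mathrm{poly}(2^n,t)$ on all inputs.

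## 7 A Nearly Optimal Proper Learner

We now prove the upper bound, which is unconditional. It combines the compression step of [GIKL25] with exhaustive search. The point that needs care is that approximate compression must preserve the existence of a $t$-doped circuit. We use the compression step in the following form.

**Proposition 7.1** ([GIKL25, Theorems 6.4 and 7.1 and their proofs]). *Let $\xi\in(0,1)$. Using $O(n/\xi^2)$ copies of $|\psi\rangle$ and $\mathrm{poly}(n,1/\xi)$ time, one can find an integer $\hat t$ and a Clifford circuit $C$ such that, with probability at least $0.9$, the state $|\Psi\rangle=C|\psi\rangle$ satisfies:*

- *(a) $d_{\mathrm{tr}}(|\Psi\rangle,|\varphi\rangle|0^{n-\hat t}\rangle)\le\xi$ for some $\hat t$-qubit state $|\varphi\rangle$.*
- *(b) Every Pauli operator stabilizing $|\Psi\rangle$ is, up to sign, a $Z$-string on the last $n-\hat t$ qubits.*

Here $C$ includes $X$ gates that clear the basis state found by their algorithm. Property (b) holds because the subspace computed by Bell difference sampling always contains the unsigned stabilizer group.

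We also need a short description of doped states. Let $u=c_0I+c_1X+c_2Z+c_3XZ$ be a single-qubit gate, and let $A,B$ be anticommuting Hermitian Pauli operators. Define $u(A,B)=c_0I+c_1A+c_2B+c_3AB$. These operators are exactly the Clifford conjugates of $u\otimes I$. Moving all Clifford gates to the start shows that the $t$-doped states are exactly the states
$$u_t(A_t,B_t)\cdots u_1(A_1,B_1)|\sigma\rangle,\tag{2}$$
where $|\sigma\rangle$ is a stabilizer state. Tableau methods [AG04] convert (2) back to a $t$-doped circuit in polynomial time.

**Lemma 7.2.** *Let $q=\min(n,2t)$. Suppose $|\Psi\rangle$ has the form (2) and satisfies (a) and (b). Then there is a $q$-qubit state $|\chi\rangle$ of the form (2), with the same gates $u_j$, such that $d_{\mathrm{tr}}(|\Psi\rangle,|\chi\rangle|0^{n-q}\rangle)\le2\xi$.*

*Proof.* We may assume $n>2t$. Commuting with all the $A_j$ and $B_j$ imposes at most $2t$ linear conditions on the stabilizer group of $|\sigma\rangle$. So that group has $n-q$ independent elements $g_1,\dots,g_{n-q}$ that commute with all of them. These also stabilize $|\Psi\rangle$.

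By (b), the $g_i$ are signed $Z$-strings on the last $n-\hat t$ qubits, and hence $\hat t\le q$. Their signs are positive, because $|\Psi\rangle$ is not orthogonal to $|\varphi\rangle|0^{n-\hat t}\rangle$. Choose a CNOT circuit $L$ on the last $n-\hat t$ qubits with $Lg_iL^\dagger=Z_{q+i}$ for all $i$. It fixes $|\varphi\rangle|0^{n-\hat t}\rangle$, so $d_{\mathrm{tr}}(|\Psi\rangle,L|\Psi\rangle)\le2\xi$.

Now $L|\sigma\rangle=|\sigma'\rangle|0^{n-q}\rangle$ for a stabilizer state $|\sigma'\rangle$. Each $LA_jL^\dagger$ commutes with $Z_{q+1},\dots,Z_n$, so it is the tensor product of a $q$-qubit Pauli operator $A_j'$ and a $Z$-string. Define $B_j'$ likewise, and note that $A_j'$ and $B_j'$ anticommute. Since $Z$-strings fix $|0^{n-q}\rangle$,
$$L|\Psi\rangle=\big(u_t(A_t',B_t')\cdots u_1(A_1',B_1')|\sigma'\rangle\big)\,|0^{n-q}\rangle .\qquad∎$$

> **Algorithm 2: Proper learning**
>
> **Input:** Copies of $|\psi\rangle$, an integer $t\ge1$, and $\varepsilon\in(0,1)$
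>
> **Promise:** $|\psi\rangle$ is $t$-doped
>
> **Output:** A $t$-doped circuit whose output is $\varepsilon$-close to $|\psi\rangle$ in trace distance
>
> 1. Run Proposition 7.1 with $\xi=\varepsilon/5$ to obtain $C$. Set $q=\min(n,2t)$.
> 2. List all $q$-qubit states of the form (2) whose gates $u_j$ lie in a fixed $\xi/t$-net of $U(2)$.
> 3. Use classical shadows to estimate the fidelity of $C|\psi\rangle$ with $|\chi\rangle|0^{n-q}\rangle$ to within $\varepsilon^2/4$, for every listed $|\chi\rangle$.
> 4. Return a circuit for the state with the largest estimate, followed by $C^\dagger$.

**Theorem 7.3.** *Algorithm 2 succeeds with probability at least $2/3$. It uses*
$$O\Big(\frac n{\varepsilon^2}+\frac{t^2+t\log(1/\varepsilon)}{\varepsilon^4}\Big)$$
*copies and $\mathrm{poly}(n)\,2^{O(t^2+t\log(1/\varepsilon))}$ time. If $|\psi\rangle$ has $T$-count at most $t$, then replacing the net by $\{I,T\}$ gives a circuit with at most $t$ $T$ gates in time $\mathrm{poly}(n,1/\varepsilon)\,2^{O(t^2)}$.*

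*Proof.* Suppose Step 1 succeeds. By Lemma 7.2 and rounding to the net, some listed state, padded with zeros, is within trace distance $3\xi$ of $C|\psi\rangle$. If the estimates are accurate, the selected state has fidelity at least $1-9\xi^2-\varepsilon^2/2\ge1-\varepsilon^2$, as required.

The list has length $K=2^{O(t^2)}(t/\xi)^{O(t)}$, or $K=2^{O(t^2)}$ for $T$ gates. Random Clifford measurements on $O(\varepsilon^{-4}\log K)$ copies estimate all $K$ fidelities with probability at least $0.9$ [HKP20]. Computing an estimate requires expectations of $|\chi\rangle\langle\chi|\otimes|0^{n-q}\rangle\langle0^{n-q}|$ in stabilizer states. Expanding $|\chi\rangle\langle\chi|$ into $4^q$ Pauli operators, each expectation takes $2^{O(t)}\mathrm{poly}(n)$ time. A union bound over Steps 1 and 3 completes the proof. ∎

## 8 Open Problems

For $t=\log n$, we rule out circuits with $2^{(\log n)^c}$ non-Clifford gates, whereas the learner of [GIKL25] achieves $n^{O(1)}$.

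**Question 8.1.** *Can a polynomial-time learner for $O(\log n)$-doped states output a circuit with $n^{o(1)}$ non-Clifford gates?*

A version of Theorem 5.3 with input length $\Omega(t)$ would give a negative answer.

Our assumptions concern average-case problems, and we do not know how to replace them by worst-case ones.

**Question 8.2.** *Does the exponential time hypothesis rule out a $\mathrm{poly}(2^n,t)$-time algorithm for COUNT-T?*

## Appendix A: A Tight Bound From Exponential Security

If the learner may exceed $t$ by only a constant factor, then no recursion is needed, and we can remove the $o(1)$ from the exponent. This requires a different assumption.

**Assumption A.1.** *For every $R$, there are $k$, a $k$-ary predicate $P$, a power of two $\Delta\ge Rk^2$, and $\kappa>0$ with the following property. For every large power of two $N$, there are scopes $\Gamma_1,\dots,\Gamma_{\Delta N}$ such that $a\mapsto\Gamma_a$ has a Boolean circuit of size $o(\sqrt N)$, and*
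$$\big(P(z[\Gamma_a])\big)_{a\in[\Delta N]}\approx_{2^{\kappa N},\,1/10}u$$
*for uniform $z$ and $u$.*

The natural candidate is Goldreich's generator on the explicit lossless expanders of [CRVW02], whose degree is polylogarithmic in the imbalance $\Delta$. See [Gol00, AR16] for conjectures that expansion implies security.

**Theorem A.2.** *Under Assumption A.1, for every constant $C\ge1$ there is $\kappa'>0$ such that the following holds for all large $t$ and all $n$ with $t\le n\le2^{\kappa't^2}$. No learner running in time $2^{\kappa't^2}$ outputs a $Ct$-hypothesis with expected fidelity at least $1/2$ on every $n$-qubit state of $T$-count at most $t$.*

*Proof.* Take $R$ to be a sufficiently large absolute multiple of $C^2$. Let $N$ be the largest power of two with $70k\sqrt N\le t$, so that $t^2<9800k^2N$. Put $\ell=\log(\Delta N)$ and $f_z(a)=P(z[\Gamma_a])$.

Evaluating $f_z$ takes one evaluation of $\Gamma_a$, $k$ lookups in $z$, and one evaluation of $P$. By Lemma 3.1, its AND-count is at most $3\sqrt2\,k\sqrt N+o(\sqrt N)\le5k\sqrt N$. By Lemma 3.2, the state $|\psi_{f_z}\rangle|0^{n-\ell}\rangle$ has $T$-count at most $t$.

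Suppose the learner exists, and run the distinguisher from Theorem 6.1 with gate limit $Ct$. It accepts $f_z$ with probability at least $1/2$. For uniform $f$, apply Lemma 4.1 with $\eta=1/10$ and $s=\lceil Ct\rceil$. The exceptional probability is $2^{O(C^2k^2N)}e^{-\Delta N/40}$, with an absolute implicit constant, and this is $o(1)$ by the choice of $R$. So a uniform $f$ is accepted with probability at most $1/5+o(1)$.

The distinguisher has size $2^{O(\kappa't^2)}\mathrm{poly}(N)$, which is at most $2^{\kappa N}$ for small enough $\kappa'$. This contradicts Assumption A.1. ∎

Together with Theorem 7.3, this shows that, under Assumption A.1, proper learning at constant accuracy takes time $2^{\Theta(t^2)}$ for $t\le n\le2^{O(t)}$. For $t=\log n$, the optimal running time is $n^{\Theta(\log n)}$.
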